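# Predictive distributions of multivariate type G Matérn fields: sharp Gaussian approximation and non-Gaussian limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Non-Gaussian random fields are often fitted in order to make predictions, so it matters whether their predictive distributions stay non-Gaussian as data accumulate. Bolin and Wallin introduced four constructions of type G Matérn fields and showed, without a rate, that the simplest has a Gaussian predictive limit in the symmetric univariate case. We treat all four, allowing several components and skewness. For the first two, we bound the total variation distance between the joint predictive distribution of $m$ values and the Gaussian family. The bound holds for every mixing distribution, is uniform over the locations of the $n$ observations, and gives the optimal rate $m/n$. For the last two, we prove that the predictive limit for separated locations is almost surely non-Gaussian, under mild conditions on the noise. For exponential-tailed noise we find its exact tail exponent, which solves a uniform approximation problem.

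**Key words:** Increasing domain asymptotics; Kriging; Lévy noise; Non-Gaussian models; Total variation distance.

## 1 Introduction

The representation of Matérn fields as solutions to stochastic partial differential equations (SPDEs) is a standard tool in spatial statistics (Lindgren et al., 2011). By changing the driving noise, one obtains non-Gaussian fields with the same covariances (Bolin, 2014). Bolin and Wallin (2020) proposed four multivariate models of this kind. In the type G₁ and G₂ models, Gaussian noise is rescaled by finitely many random variables. In the type G₃ and G₄ models, the variance of the noise is a random measure.

Their Theorem 1 states that the predictive distribution at one location under a symmetric univariate type G₁ model has a Gaussian limit. It assumes a bounded mixing density with mean one and four convergence conditions on the data, and it gives no rate. An extension to multivariate type G₁ and G₂ models is asserted without proof. The claim that the other two models escape this limitation is supported by numerical examples only.

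Some related results are available. For Student's $t$ fields the predictive distribution is explicit, with degrees of freedom growing with the sample size (Røislien and Omre, 2006; Shah et al., 2014). Expansions of predictive densities to order $1/n$ are classical for regular models with smooth priors (Komaki, 1996). Bounds of order $m/n$ for normal scale mixtures appear in the finite de Finetti theorems of Diaconis and Freedman (1987), which concern unconditional distributions. Bevilacqua and Araya (2026) derive fixed-domain limits of prediction errors for transformed Gaussian fields, but not of the distribution conditional on the data. For exponential-tailed Lévy noise, Zhang et al. (2023) study unconditional extremal dependence. We know of no earlier description of the limiting predictive distribution of a type G₃ or G₄ field.

This work has two main contributions. The first strengthens the theorem of Bolin and Wallin to a finite-sample bound for joint prediction in skewed multivariate models, with no regularity conditions on the mixing distribution or the locations (Theorem 1). In their original setting, we also find the exact condition for the Gaussian limit and a matching lower bound on the rate (Theorem 2). The second contribution is a converse: type G₃ and G₄ predictive distributions stay away from the Gaussian family (Theorem 3), and the tails of their limits can be computed (Theorem 4).

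Section 2 defines the models. Sections 3 and 4 contain the results, Section 5 applies them to normal inverse Gaussian (NIG) fields, and Section 6 is a discussion. The proofs are collected in two appendices.

## 2 Type G fields and their predictive distributions

Let $L_i=c_i(\kappa_i^2-\Delta)^{\alpha_i/2}$ on $\mathbb R^d$, with $c_i,\kappa_i>0$ and $\alpha_i>d/2$, for $i=1,\dots,p$. The Green's function $G_i\in L^2$ of $L_i$ is a rescaled Bessel kernel. Bessel kernels of any positive order are positive, integrable, radially decreasing, continuous off the origin and exponentially decaying (Aronszajn and Smith, 1961). The function $G_i$ is bounded if $\alpha_i>d$. Otherwise, as $t\to0$,
$$G_i(t)\sim C_{G_i}\log(1/|t|)\quad(\alpha_i=d),\qquad G_i(t)\asymp|t|^{\alpha_i-d}\quad(\alpha_i<d),\tag{1}$$
where $C_{G_i}^{-1}=c_i2^{d-1}\pi^{d/2}\Gamma(d/2)$.

Let $D$ be an invertible $p\times p$ matrix and $R=D^{-1}$. The stationary solution of $D\operatorname{diag}(L_1,\dots,L_p)x=\dot M$ is
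$$x_i(s)=M(g_{i,s}),\qquad g_{i,s}(t)=G_i(t-s)R^\top e_i,\qquad M(f)=\int f(t)\cdot M(dt).$$
Kernels $g_{i,s}$ with distinct pairs $(i,s)$ are linearly independent. Write $\circ$ for the entrywise product and let $\gamma,\mu\in\mathbb R^p$.

**Definition 2.1.** For types G₁ and G₂,
$$M(dt)=(\gamma+\mu\circ v)\,dt+\sqrt v\circ W(dt),$$
where $W$ is $p$-variate Gaussian white noise and $v\in(0,\infty)^p$ is independent of $W$. For type G₁, all coordinates of $v$ are equal. For type G₂, we allow any joint distribution.

**Definition 2.2.** For types G₃ and G₄, split $\{1,\dots,p\}$ into blocks $B$, using a single block for G₃ and singletons for G₄. The blocks of $M$ are independent, and
$$M_B(dt)=\gamma_B\,dt+\sum_l(\mu_Bv_l+\sqrt{v_l}\,z_l)\,\delta_{t_l}(dt).$$
Here $(t_l,v_l)$ are the points of a Poisson process with intensity $dt\,\Lambda_B(dv)$, where $\int v\,\Lambda_B(dv)<\infty$, and the $z_l$ are independent standard Gaussian vectors in $\mathbb R^B$.

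The data $Y$ and the target $X$ consist of values $x_i(s)$ at distinct pairs $(i,s)$. For a distribution $P$ on $\mathbb R^m$, define
$$\mathfrak d(P)=\inf\{d_{TV}(P,N):N\text{ a nondegenerate Gaussian distribution}\}.$$
Weak limits of Gaussian distributions are Gaussian, possibly degenerate. Therefore
$$P_n\to P\text{ weakly and }P\text{ not Gaussian}\quad\Longrightarrow\quad\liminf_n\mathfrak d(P_n)>0.\tag{2}$$

## 3 Asymptotics for the type G₁ and type G₂ models

### 3.1 A bound for all designs

Let $v_{\max}$ and $v_{\min}$ be the extreme coordinates of $v$, and put $\omega=v_{\max}/v_{\min}$.

**Theorem 1.** *Assume either that $x$ is of type G₁ and $Y$ contains at least $n$ values of some component, or that $x$ is of type G₂, $Y$ contains at least $n$ values of each component, and $R\circ R$ is invertible. If $Y$ is finite and $X$ consists of $m$ further values, then*
$$\mathsf E\,\mathfrak d(P_{X|Y})\le\mathsf E\min\Big\{1,\;C\,\frac mn\,\omega^2\big(1+|\mu|^2v_{\max}\,\omega^{2d+1}\big)\Big\},\tag{3}$$
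*where $C$ depends only on $d$, $D$ and the operators. For type G₁ with $\mu=0$ and $n\ge5$, the left-hand side is at most $8m/(n-2)$.*

For every distribution of $v$, the right-hand side of (3) tends to zero when $m/n\to0$, and it does not involve the locations. For type G₁ with the usual normalisation $\mathsf Ev_1=1$, it is at most $C(1+|\mu|^2)m/n$.

The matrix $R\circ R$ is invertible for every triangular model and for almost every $D$. This condition cannot be removed.

**Proposition 3.1.** *Let $x$ be of type G₂ with $\mu=0$, and let $v$ have a density on $(0,\infty)^p$. If $R\circ R$ is singular, there are designs with $n$ observations of each component such that $\liminf_n\mathsf E\,\mathfrak d(P_{x(0)|Y})>0$.*

### 3.2 Arbitrary data and optimality of the rate

Bolin and Wallin allow the data to come from a model other than the one used for prediction. To cover this, take $p=1$, $\gamma=\mu=0$, any mixing distribution $\pi$, and any deterministic data $y_n\in\mathbb R^n\setminus\{0\}$. For $v=1$, let $C_n$ be the covariance matrix of the observations, and let $a_n$ and $S_n$ be the kriging mean and covariance of the $m$ targets. With $\hat v_n=y_n^\top C_n^{-1}y_n/n$, the predictive distribution is
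$$P_n=\int N(a_n,vS_n)\,\Pi_n(dv),\qquad\Pi_n(dv)\propto e^{-nf_n(v)/2}\pi(dv),\qquad f_n(v)=\frac{\hat v_n}v+\log v.$$

**Theorem 2.** *Suppose that $\hat v_n\to k_0\in[0,\infty)$.*

*(a) Let $m=1$, $a_n\to k_1$ and $S_n\to k_2$. If $k_0$ lies in the support of $\pi$, taken as a closed subset of $[0,\infty)$, then $P_n\to N(k_1,k_0k_2)$ weakly. The densities then converge uniformly if $k_0k_2>0$. When $k_2>0$, the support condition is also necessary.*

*(b) Let $k_0>0$, and suppose that near $k_0$ the distribution $\pi$ has a density bounded between two positive constants. There are $c,C>0$ such that, for all large $n$ and all $m\ge1$,*
$$c\min\{1,m/n\}\le\mathfrak d(P_n)\le C\min\{1,m/n\}.$$

Passing to almost surely convergent subsequences in (a) gives Theorem 1 of Bolin and Wallin without its variance condition and without the density and moment conditions on $\pi$. The support condition is absent from their statement, but their proof uses it when bounding a ratio of prior densities. Part (b) shows that joint predictions are asymptotically Gaussian exactly when $m=o(n)$. For data from the model we have $\hat v_n\to v$ almost surely, so by Fatou's lemma the order $m/n$ in Theorem 1 cannot be improved.

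## 4 Increasing domain asymptotics for the type G₃ and type G₄ models

Let $X=x_{i_0}(s_0)$ and $Y_j=x_{i_j}(s_j)$ for $j\ge1$, and write $g_j=g_{i_j,s_j}$. Let $P_n$ and $P_\infty$ be the distributions of $X$ given $Y_1,\dots,Y_n$ and given the whole sequence $Y$. By martingale convergence, $P_n\to P_\infty$ weakly almost surely.

**Assumption 4.1.** There is $\delta>0$ such that $|s_j-s_l|\ge\delta$ whenever $0\le j<l$ and $i_j=i_l$. Each $\Lambda_B$ has no atoms, has unbounded support, and satisfies
$$\Lambda_B(v,\infty)/\log\log(1/v)\to\infty\qquad(v\to0).\tag{4}$$

**Theorem 3.** *Let $x$ be of type G₃ or G₄ and let Assumption 4.1 hold. Almost surely, $\log P_\infty(u,\infty)=o(u^2)$ as $u\to\infty$. Consequently, $\liminf_n\mathfrak d(P_n)>0$ almost surely.*

Thus no choice of mean and variance, however it depends on the data, makes a Gaussian approximation asymptotically exact. To describe the tails precisely, suppose also that
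$$-v^{-1}\log\Lambda_B(v,\infty)\to\eta_B/2\in(0,\infty)\qquad(v\to\infty).\tag{5}$$
Gamma and inverse Gaussian Lévy measures satisfy all these conditions. Define
$$\beta_B=(\eta_B+|\mu_B|^2)^{1/2},\qquad K=\{\theta\in\mathbb R^p:|\theta_B+\mu_B|\le\beta_B\text{ for all }B\},$$
$$\tau=\sup\Big\{\lambda_0:\ (\lambda_j)_{j\ge0}\text{ is finitely supported and }\sum_{j\ge0}\lambda_jg_j(t)\in K\text{ for a.e. }t\Big\}.$$

**Theorem 4.** *Let $x$ be of type G₃ or G₄, and let Assumption 4.1 and (5) hold. The set of observations may be infinite, finite or empty. Almost surely, as $u\to\infty$:*

*(a) $u^{-1}\log P_\infty(u,\infty)\to-\tau$. The constant $\tau$ is finite, and it is positive exactly when $\alpha_{i_0}>d$.*

*(b) If $p=1$, $D=1$ and $\alpha=d$, then $\log P_\infty(u,\infty)\sim-2\sqrt{d(\beta-\mu)u/C_G}$.*

*(c) If $p=1$, $D=1$ and $\alpha<d$, then $\log P_\infty(u,\infty)\sim-\dfrac d{d-\alpha}\log u$.*

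Lower tails follow by replacing $\mu$ with $-\mu$. In (a), the exponent depends on the locations but not on the observed values. In (b) and (c), even infinitely many observations leave the logarithmic tail of the marginal distribution unchanged.

## 5 Normal inverse Gaussian fields

Inverse Gaussian variables have moments of all positive and negative orders. For NIG fields of types G₁ and G₂, the bound (3) is therefore $O(m/n)$ for any skewness. For types G₃ and G₄, the Lévy measures are $\Lambda(dv)=(\eta/2\pi)^{1/2}v^{-3/2}e^{-\eta v/2}dv$, so Theorems 3 and 4 apply. In the symmetric univariate case with $D=1$ and $\alpha>d$,
$$\tau=\sqrt\eta\Big/\inf_\lambda\Big\|G(\cdot-s_0)-\sum_{j\ge1}\lambda_jG(\cdot-s_j)\Big\|_\infty.$$
The same infimum in the $L^2$ norm is the kriging standard deviation.

**Example 1.** Let $d=1$, $\mu=0$ and $L=\kappa^2-\Delta$, so that $G(t)=e^{-\kappa|t|}/(2\kappa)$. Predict $x(0)$ from the values on $\delta\mathbb Z\setminus\{0\}$. By symmetry it suffices to consider even residuals, which on $[-\delta,\delta]$ have the form $(e^{-\kappa|t|}-a\cosh\kappa t)/(2\kappa)$. Balancing the values at $0$ and $\delta$ gives the minimal uniform norm $\tanh(\kappa\delta/2)/(2\kappa)$. This norm is attained on the whole line by using only the two nearest sites. Hence the data raise the tail exponent from $2\kappa\sqrt\eta$ to $2\kappa\sqrt\eta\coth(\kappa\delta/2)$.

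**Example 2.** For the commonly used planar model $L=c(\kappa^2-\Delta)$, every separated design gives
$$\log P_\infty(u,\infty)\sim-4\Big(\pi c\big(\sqrt{\eta+\mu^2}-\mu\big)u\Big)^{1/2}.$$

## 6 Discussion

The four constructions fall into two classes. With finitely many mixing variables that the data identify, joint predictions become Gaussian at rate $m/n$. With Lévy noise and separated locations, they never do.

Several questions remain. The model parameters have been treated as known, and the powers of $\omega$ in (3) have not been optimised. Section 4 does not cover designs that fail to be separated, or noise with finitely many jumps per unit volume. Parts (b) and (c) of Theorem 4 have been proved only for univariate fields.

## Appendix A: Proofs for Section 3

Constants $c,C$ may change from line to line. For nondegenerate Gaussian distributions, put
$$\rho^2\big(N(a,S),N(a_0,S_0)\big)=|S_0^{-1/2}(a-a_0)|^2+\|S_0^{-1/2}SS_0^{-1/2}-I\|_F^2.$$
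This quantity is unchanged when the same affine bijection is applied to both distributions. Theorem 1 rests on two lemmas.

**Lemma A.1.** *For any mixture of Gaussian distributions $P_w$ on $\mathbb R^m$ and any Gaussian $N_0$, all nondegenerate,*
$$\mathfrak d\Big(\int P_w\,\Pi(dw)\Big)\le\int\min\{1,4\rho^2(P_w,N_0)\}\,\Pi(dw).$$

*Proof.* Take $N_0=N(0,I)$. The set $\mathcal C=\{(a,S):\rho\le1/2\}$ is convex, and $S\ge I/2$ on it. Let $\varphi_t$ be the Gaussian density along a segment in $\mathcal C$ with velocity $(a',S')$. At the current point $(a,S)$, put $A=a'^\top S^{-1}a'$ and $B=\operatorname{tr}\{(S^{-1}S')^2\}$. Differentiation gives
$$\int(\partial_t\log\varphi_t)^2\varphi_t=A+\frac B2,\qquad\partial_t^2\log\varphi_t(y)=\frac B2-\big|S^{-1/2}\{a'+S'S^{-1}(y-a)\}\big|^2.$$
The last square has mean $A+B$. Hence $\|\partial_t^2\varphi_t\|_1\le2A+2B\le8(|a'|^2+\|S'\|_F^2)$.

We may assume $\Pi(\mathcal C)>0$. Expand the density to first order about the mean of $(a,S)$ under $\Pi(\cdot\,|\,\mathcal C)$. The linear term integrates to zero over $\mathcal C$. The mixture is therefore within total variation distance $\Pi(\mathcal C^c)+2\int_{\mathcal C}\rho^2\,d\Pi$ of the Gaussian distribution with these mean parameters. ∎

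For $w\in(0,\infty)^p$, let $\langle f,g\rangle_w=\sum_kw_k\int f_kg_k$. The next lemma localises kriging errors uniformly over designs. Related estimates for quasi-uniform designs are due to Hangelbroek et al. (2010).

**Lemma A.2.** *Let $g_j=g_{i_j,s_j}$, $0\le j\le N$, and suppose that $f=g_0-\sum_{j\ge1}\lambda_jg_j$ is $w$-orthogonal to $g_1,\dots,g_N$. Then $\|f\|_1\le C(w_{\max}/w_{\min})^d\|f\|_2$, where $C$ depends only on $d$, $D$ and the operators.*

*Proof.* Take $s_0=0$. Then $\hat f=R^\top\hat Gz$, where
$$\hat G=\operatorname{diag}(\hat G_i),\qquad z(\xi)=e_{i_0}-\sum_{j\ge1}\lambda_je_{i_j}e^{-\mathrm i\xi\cdot s_j}.$$
Put $F=\hat GR\operatorname{diag}(w)R^\top\hat G$, and let $\partial$ be the derivative in one coordinate of $\xi$. For $k\ge1$, the function $\partial^{2k}z$ is a combination of the $e_{i_j}e^{-\mathrm i\xi\cdot s_j}$ with $j\ge1$. Orthogonality thus gives $\int(\partial^{2k}z)^*Fz=0$.

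The derivatives of $z$ are bounded, and $|\partial^l\hat G_i|\le C_l\hat G_i$ with $\hat G_i\in L^2$. We can therefore integrate by parts to get $\int(\partial^kz)^*\partial^k(Fz)=0$. With $N_k=\|\hat G\partial^kz\|_2$, Leibniz's rule yields
$$c\,w_{\min}N_k^2\le C\,w_{\max}N_k\sum_{l<k}N_l.$$
By induction, $N_k\le C(w_{\max}/w_{\min})^k\|f\|_2$ for $k\le d$. Since $\|\partial^d\hat f\|_2\le C\sum_{k\le d}N_k$ in each coordinate, Plancherel's theorem bounds $\|(1+|t|^d)f\|_2$ by $C(w_{\max}/w_{\min})^d\|f\|_2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 1.** We may take $\gamma=0$ and $n\ge2$.

*Estimating $v$.* Given $v$, the $n_i$ observations of component $i$ are Gaussian with a constant mean. Their covariance is a known nonsingular matrix multiplied by $\sigma_i^2=((R\circ R)v)_i$. The generalised least squares residual variance $\hat\sigma_i^2$ is thus distributed as $\sigma_i^2\chi^2_{n_i-1}/(n_i-1)$.

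For type G₂, put $\tilde v=(R\circ R)^{-1}(\hat\sigma_i^2)_i$. For type G₁, choose $i$ with $n_i\ge n$ and let every coordinate of $\tilde v$ be $\hat\sigma_i^2/\sum_kR_{ik}^2$. In both cases $\varepsilon=\max_k|\tilde v_k/v_k-1|$ satisfies
$$\mathsf E(\varepsilon^4\,|\,v)\le C\omega^4/n^2.\tag{6}$$

Let $P_w$ be the Gaussian distribution of $X$ given $Y$ and $v=w$. Apply Lemma A.1 to the posterior mixture with $N_0=P_{\tilde v}$, choosing $N_0$ arbitrarily if $\tilde v\notin(0,\infty)^p$. This gives
$$\mathsf E\,\mathfrak d(P_{X|Y})\le\mathsf E\min\{1,4\rho^2(P_v,N_0)\}.\tag{7}$$
Now condition on $v$. The event $\varepsilon>1/(2p)$ has probability at most $C\omega^2/n$, so we work on its complement.

*Comparing $P_v$ and $P_{\tilde v}$.* Let $\mathcal U$ be the span of the observed kernels and $\mathcal P$ the $v$-orthogonal projection onto it. Orthonormalise the target kernels against $\mathcal U$ in $\langle\cdot,\cdot\rangle_v$ to obtain $f_1,\dots,f_m$. Given $Y$, the vector $(M(f_l))_l$ is an affine bijective image of $X$. We compute $\rho$ in these coordinates, in which $P_v$ has covariance $I$.

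The covariance of $P_{\tilde v}$ is the quadratic form $b\mapsto\min_{u\in\mathcal U}\|\sum_lb_lf_l-u\|_{\tilde v}^2$. It therefore lies between $(1-\varepsilon)I$ and $(1+\varepsilon)I$.

Let $\mathcal I_k$ be the projection onto the $k$th coordinate and put $\Theta=\sum_k(\tilde v_k/v_k-1)\mathcal I_k$. The $\tilde v$-projection $u_l$ of $f_l$ onto $\mathcal U$ solves $\mathcal P(I+\Theta)(f_l-u_l)=0$, so
$$u_l=\sum_{r\ge1}(-1)^{r-1}(\mathcal P\Theta)^rf_l.$$
Write $W_v(f)=\int f\cdot(\sqrt v\circ W(dt))$. The difference between the means of $P_{\tilde v}$ and $P_v$ has $l$th coordinate
$$W_v(u_l)+\int(f_l-u_l)\cdot\{\mu\circ(\tilde v-v)\}\,dt.\tag{8}$$

Since $W_v$ is a linear functional on the finite-dimensional space $\mathcal U$, we may expand the series pathwise. This bounds the Euclidean norm of $(W_v(u_l))_l$ by $\varepsilon Z$, where
$$Z=\sum_{r\ge1}(2p)^{1-r}\sum_{k_1,\dots,k_r}\Big|\big(W_v(\mathcal P\mathcal I_{k_1}\cdots\mathcal P\mathcal I_{k_r}f_l)\big)_{l\le m}\Big|.$$
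The vectors in this sum do not involve $\tilde v$, and their coordinates are centred Gaussian with variance at most one. Minkowski's inequality gives $\mathsf E(Z^4|v)\le Cm^2$.

For the second term of (8), let $|b|=1$ and $f=\sum_lb_l(f_l-u_l)$, so that $\|f\|_{\tilde v}^2\le3/2$. Apply the Gram–Schmidt procedure in $\langle\cdot,\cdot\rangle_{\tilde v}$ to the observed kernels followed by the target kernels. Then $f$ lies in the span of the last $m$ resulting functions. By Lemma A.2, each of these has $L^1$ norm at most $C\omega^dv_{\min}^{-1/2}$. Hence $\|f\|_1\le C\sqrt m\,\omega^dv_{\min}^{-1/2}$. As $b$ was arbitrary, the vector of second terms has squared norm at most $Cm\varepsilon^2|\mu|^2v_{\max}\omega^{2d+1}$.

Altogether,
$$\rho^2(P_v,P_{\tilde v})\le C\varepsilon^2\big(m+Z^2+m|\mu|^2v_{\max}\omega^{2d+1}\big).$$
Now (6), (7) and the Cauchy–Schwarz inequality give (3).

For type G₁ with $\mu=0$, let $N\ge n$ be the total number of observations and $C_N$ their covariance for $v=1$. Use instead $\tilde v=Y^\top C_N^{-1}Y/(N-4)$. Then $\rho^2$ is distributed as $m\{(N-4)/\chi_N^2-1\}^2$, which has mean $2m/(N-2)$. The last claim follows from (7). ∎

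**Proof of Proposition 3.1.** Take $\gamma=0$. Given $v$, let $X^*$ and $Y^*_{ij}$ ($i\le p$, $j\ge1$) be independent and distributed as $x(0)$ and $x_i(0)$, respectively. For fixed $n$, move the $np$ observation sites far from each other and from the origin. The distribution of $(x(0),Y)$ then converges in total variation to that of $(X^*,(Y^*_{ij})_{j\le n})$, because the conditional covariance matrices converge to a nonsingular limit. The quantity $\mathsf E\,\mathfrak d(P_{X|Y})$ changes by at most three times the total variation distance between joint distributions. It thus suffices to treat the starred variables.

The full array $Y^*$ determines $(R\circ R)v$, and given this vector it is independent of $(v,X^*)$. The predictive distributions therefore converge weakly, almost surely, to the distribution of $X^*$ given $(R\circ R)v$.

Since $v$ has a density and $R\circ R$ is singular, the conditional distribution of $v$ is almost surely nondegenerate. The covariance of $X^*$ given $v$ has entries $(R\operatorname{diag}(v)R^\top)_{il}\int G_iG_l$, and these determine $v$. Some linear functional of the limit is thus a nondegenerate normal scale mixture, which is not Gaussian by uniqueness of Laplace transforms. Apply (2) and Fatou's lemma. ∎

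**Proof of Theorem 2.** (a) Fix $\epsilon>0$. There are an interval $I_0$ with $\pi(I_0)>0$ and constants $\theta$ and $c>0$ such that, for large $n$,
$$f_n\le\theta\text{ on }I_0,\qquad f_n\ge\theta+c\text{ on }\{|v-k_0|\ge\epsilon\}.$$
For $k_0>0$, take a small neighbourhood of $k_0$ and use that $f_n$ decreases up to $\hat v_n$ and increases thereafter. For $k_0=0$, take a compact interval in $(0,\epsilon/4]$ and use $f_n(v)\ge\log v$. It follows that
$$\Pi_n(|v-k_0|\ge\epsilon)\le e^{-cn/2}/\pi(I_0),\tag{9}$$
which proves weak convergence.

If $k_0>0$, then $v^{-1/2}e^{-f_n(v)/2}$ is bounded uniformly for large $n$. The same comparison gives $\int_{|v-k_0|\ge\epsilon}v^{-1/2}d\Pi_n\to0$, and so the densities converge uniformly when $k_2>0$. Conversely, if $k_2>0$ and $P_n\to N(k_1,k_0k_2)$, the Laplace transforms of $\Pi_n$ converge to that of $\delta_{k_0}$. This forces $k_0$ to lie in the support of $\pi$.

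(b) By affine invariance, take $a_n=0$ and $S_n=I$. On a small neighbourhood $I_1$ of $k_0$, we have $f_n(v)-f_n(\hat v_n)\asymp(v-\hat v_n)^2$. The density bounds then give $\int_{I_1}(v-\hat v_n)^2d\Pi_n\le C/n$. Together with (9), Lemma A.1 with $N_0=N(0,\hat v_nI)$ yields the upper bound.

For the same reasons, the intervals $\hat v_n+n^{-1/2}[0,1]$ and $\hat v_n-n^{-1/2}[1,2]$ both have posterior probability at least $c$. Every bounded monotone function $\phi$ therefore satisfies
$$\operatorname{Var}_{\Pi_n}\phi(v)\ge c\,|\phi(\hat v_n)-\phi(\hat v_n-n^{-1/2})|^2.\tag{10}$$

Let $m=1$. A Gaussian characteristic function satisfies $|\varphi(2)|-|\varphi(\sqrt2)|^2=0$, while for $P_n$ this difference is $\operatorname{Var}_{\Pi_n}e^{-v}$. Hence $6\,\mathfrak d(P_n)\ge\operatorname{Var}_{\Pi_n}e^{-v}\ge c/n$.

Let $m\ge2$ and $k=\lfloor m/2\rfloor$. Given a Gaussian $N$, choose two orthogonal $k$-dimensional subspaces spanned by eigenvectors of its covariance. Let $A_1,A_2$ be the events that the respective projections have squared norm at most $k\hat v_n$. These events are independent under $N$. With $F_k$ the distribution function of $\chi_k^2/k$, we get
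$$3\,d_{TV}(P_n,N)\ge P_n(A_1\cap A_2)-P_n(A_1)P_n(A_2)=\operatorname{Var}_{\Pi_n}F_k(\hat v_n/v).$$
By Stirling's formula, $F_k'\ge c\sqrt k$ on $[1,1+k^{-1/2}]$. So (10) bounds this variance below by $c\min\{1,k/n\}$. ∎

## Appendix B: Proofs for Section 4

The idea is to change infinitely many jumps of the noise so that $X$ increases while every observation stays fixed. Perturbing jumps is a classical device (Bismut, 1983; Davydov et al., 1998; see also Rosiński, 2018). Here it must respect infinitely many constraints, and its cost must be computed exactly.

### B.1 Interpolation by point masses

Take $s_0=0$. Choose $\phi\in C_c^\infty(\{|t|<\delta\})$ with $\phi(0)=1$, and put $\psi_j=(L_{i_j}\phi)(\cdot-s_j)De_{i_j}$. Then $\int g_l\cdot\psi_j=\delta_{lj}$. For an integer $N>\alpha_i/2$, the function $L_i\phi$ is the convolution of $(\kappa_i^2-\Delta)^N\phi$ with a rescaled Bessel kernel, so it is bounded and decays exponentially.

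Fix $\zeta>0$ such that all $G_i$ and $L_i\phi$ are $O(e^{-4\zeta|t|})$ at infinity. Let $\mathcal E$ and $\mathcal S$ be the Banach spaces of measurable $\mathbb R^p$-valued functions and of real sequences with norms
$$\|f\|=\sup_te^{\zeta|t|}|f(t)|,\qquad\|b\|=\sup_{j\ge0}e^{\zeta|s_j|}|b_j|.$$
Separation gives $\sup_t\sum_je^{-\zeta|t-s_j|}<\infty$. Hence $Tf=(\int g_j\cdot f)_j$ and $Ub=\sum_jb_j\psi_j$ define bounded maps between these spaces, and $TU=I$. Let $\mathbf e_j$ denote the unit sequences.

Under (5), the set $K$ is compact and convex with $0$ in its interior. Its support function is $H(y)=\sum_B(\beta_B|y_B|-\mu_B\cdot y_B)$. Put
$$\Phi(b)=\inf\Big\{\int H(f(t))\,dt:\ f\in\mathcal E,\ Tf=b\Big\}.$$

**Lemma B.1.** *Under (5), $\Phi(\mathbf e_0)\le\tau<\infty$, and $\tau>0$ exactly when $\alpha_{i_0}>d$. If all $\alpha_i\le d$, then $\Phi(b)=0$ whenever $b_j=O(e^{-2\zeta|s_j|})$.*

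*Proof.* Suppose that $\lambda$ is bounded and $k=\sum_j\lambda_jg_j$ is essentially bounded. The $i$th coordinate of $D^\top k$ is $\sum_{j:i_j=i}\lambda_jG_i(\cdot-s_j)$. Near any one of these sites, the terms from the other sites have a bounded sum. So (1) implies
$$\lambda_j=0\quad\text{whenever }\alpha_{i_j}\le d.\tag{11}$$
Thus $\tau=0$ if $\alpha_{i_0}\le d$. Otherwise $g_0$ is bounded and $\tau>0$. Any admissible $k$ in the definition of $\tau$ satisfies $\lambda_0=\int k\cdot\psi_0\le\int H(\psi_0)$, so $\tau<\infty$.

The function $\Phi$ is sublinear, with $0\le\Phi\le C\|\cdot\|$. Fix $b$ with $b_j=O(e^{-2\zeta|s_j|})$. By the Hahn–Banach theorem, there is a continuous linear functional $\ell\le\Phi$ with $\ell(b)=\Phi(b)$. The numbers $\lambda_j=\ell(\mathbf e_j)$ are bounded, since $\pm\lambda_j\le\int H(\pm\psi_j)$. The series $\sum_jb_j\mathbf e_j$ converges in $\mathcal S$, so $\Phi(b)=\sum_j\lambda_jb_j$.

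For bounded $f$ with compact support, $Tf$ has the same decay as $b$. With $k=\sum_j\lambda_jg_j$, we get $\int k\cdot f=\ell(Tf)\le\int H(f)$ for all such $f$. Hence $k(t)\in K$ almost everywhere, and (11) proves the last assertion.

Now take $b=\mathbf e_0$, so that $\lambda_0=\Phi(\mathbf e_0)$. Put $\chi(t)=(1-|t|/N)_+$ and $k_N=\sum_j\chi(s_j)\lambda_jg_j$. This sum is finite, and by (11) it involves only bounded kernels. Therefore
$$|k_N(t)-\chi(t)k(t)|\le N^{-1}\sum_j|\lambda_j|\,|t-s_j|\,|g_j(t)|\le C/N.$$
Since $\chi k\in K$, we have $k_N\in(1+C/N)K$ almost everywhere. Thus $\lambda_0\le(1+C/N)\tau$, and we let $N\to\infty$. ∎

Partition $\mathbb R^d$ into a grid of cubes of diameter $h<\delta$, one of them centred at the origin. Retain the cubes at distance at least $2h$ from every $s_j$, $j\ge0$. A *cell* $q=(Q,B)$ consists of a retained cube and a block. Regard $\mathbb R^B$ as a subspace of $\mathbb R^p$. Given points $t_q\in Q$ and vectors $a_q\in\mathbb R^B$, put
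$$(Aa)_j=\sum_qg_j(t_q)\cdot a_q.$$

**Lemma B.2.** *For sufficiently small $h$ and any points $t_q$, each $b\in\mathcal S$ has a solution of $Aa=b$ with $|a_q|\le C\|b\|e^{-\zeta|t_q|}$. Under (5), given $b$ and $\epsilon>0$, for sufficiently small $h$ there is a solution with $|a_q|\le Ce^{-\zeta|t_q|}$ and $\sum_qH(a_q)\le\Phi(b)+\epsilon$. The solutions are measurable in $(t_q)$, and the choice of $h$ does not depend on $(t_q)$.*

*Proof.* On a retained cube $Q$, let $g_j^h$ have block $B$ equal to that of $g_j(t_{(Q,B)})$. Set $g_j^h=0$ elsewhere, and put $T_hf=(\int g_j^h\cdot f)_j$. Then $T_hf=Aa$ for $a_q=\int_Qf_B$, and
$$\|T_h-T\|\le\sup_j\int e^{\zeta|t-s_j|}\,|g_j^h(t)-g_j(t)|\,dt.$$
The retained cubes contribute at most
$$C\max_i\int_{|t|\ge2h}e^{\zeta|t|}\sup_{|t'-t|\le h}|G_i(t')-G_i(t)|\,dt.$$
This tends to zero by dominated convergence, because the supremum is at most $G_i(t/2)$. The other cubes lie within $3h$ of the sites. By separation and the Cauchy–Schwarz inequality, they contribute at most $Ch^{d/2}\max_i\|e^{2\zeta|\cdot|}G_i\|_2$. Hence $\|T_h-T\|\to0$ uniformly in $(t_q)$.

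For small $h$, the Neumann series defines a right inverse $U_h=U(T_hU)^{-1}$ of $T_h$. It is measurable in $(t_q)$ and has norm at most $2\|U\|$. The cell integrals of $U_hb$ give the first solution.

For the second, choose $f\in\mathcal E$ with $Tf=b$ and $\int H(f)<\Phi(b)+\epsilon$. Then $f^h=f+U_h(T-T_h)f$ satisfies $T_hf^h=b$, and $f^h\to f$ in $\mathcal E$ uniformly in $(t_q)$. By Jensen's inequality its cell integrals satisfy $\sum_qH(a_q)\le\int H(f^h)$, and the right-hand side tends to $\int H(f)$. ∎

### B.2 Moving the jumps

In each cell, select the Poisson point with the largest $v$. Let $t_q$ be its location, $J_q=\mu_Bv+\sqrt v\,z$ its jump, and $w_q>0$ the second largest $v$ in the cell. Let $\mathcal G$ be generated by the locations $t_q$ and by all unselected points with their marks, including every point in the cubes that were not retained.

Given $\mathcal G$, the selected values of $v$ are independent, each with distribution proportional to $\Lambda_B$ restricted to $(w_q,\infty)$. Indeed, the map $v\mapsto|Q|\Lambda_B(v,\infty)$ turns the points of a cell into a unit-rate Poisson process, whose first point is uniform below the second. So the $J_q$ are conditionally independent with densities $p_{w_q}$, where, suppressing the block index,
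$$p_w(y)\propto e^{\mu\cdot y}F_w(|y|),\qquad F_w(r)=\int_w^\infty v^{-|B|/2}\exp\Big(-\frac{r^2}{2v}-\frac{|\mu|^2v}2\Big)\Lambda(dv).$$

We shall use that, almost surely,
$$\sum_qe^{-\zeta|t_q|}(1+|J_q|)(1+1/w_q)<\infty.\tag{12}$$
To see this, note that $\mathsf P(w_q<w)\le2\exp\{-|Q|\Lambda_B(w,\infty)/2\}$. Take $w=e^{-\zeta|o_Q|/2}$, where $o_Q$ is the centre of $Q$. By (4), these probabilities decay faster than any power of $|o_Q|$. The Borel–Cantelli lemma gives $1/w_q\le e^{\zeta|o_Q|/2}$ for all but finitely many cells. Since $\sup_q\mathsf E|J_q|<\infty$, (12) follows. In particular, the series defining $AJ$ converge absolutely, and $(X,Y)-AJ$ is $\mathcal G$-measurable.

**Lemma B.3.** *For $w>0$, we have $|\nabla\log p_w(y)|\le|\mu|+|y|/w$, and $\log p_w(y)=o(|y|^2)$ as $|y|\to\infty$. Under (5), $\log F_w(r)=-\beta r+o(r)$ for every $w\ge0$. In that case, for $w>0$,*
$$\log p_w(y)=-H(y)+o(|y|),\qquad|\nabla\log p_w|\le C+1/w,$$
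*with $C$ independent of $w$.*

*Proof.* The ratio $-F_w'(r)/F_w(r)$ is $r$ times the mean of $1/v$ under the normalised integrand, so it is at most $r/w$. Since $\Lambda$ has unbounded support, $F_w(r)\ge c_ae^{-r^2/(2a)}$ with $c_a>0$ for every $a>w$. As $F_w$ is also bounded, the first two claims follow.

Assume (5) and let $0<\eta'<\eta$. For $r\ge1$, the range $v\le1$ contributes $O(e^{-r^2/2})$ to $F_w(r)$. The inequality
$$\frac{r^2}{2v}+\frac{(|\mu|^2+\eta')v}2\ge r(|\mu|^2+\eta')^{1/2}$$
bounds the rest by $e^{-r(|\mu|^2+\eta')^{1/2}}\int_1^\infty e^{\eta'v/2}\Lambda(dv)$, and this integral is finite. For a lower bound, restrict to $r/\beta<v\le(1+\epsilon)r/\beta$. This interval has $\Lambda$-measure $\exp\{-\eta r/(2\beta)+o(r)\}$, which gives $\log F_w(r)\ge-(\beta+C\epsilon)r+o(r)$. The asymptotics follow.

Restricting to $v>w$ can only lower the mean of $1/v$, so $-F_w'/F_w\le-F_0'/F_0$. The function $s\mapsto\log F_0(\sqrt s)$ is convex, being the logarithm of a Laplace transform. Thus, for $r\ge1$,
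$$-\frac{F_0'(r)}{F_0(r)}\le2r\,\frac{\log F_0(r/2)-\log F_0(r)}{3r^2/4}\le C.$$
For $r\le1$, use the bound $r/w$. ∎

Let $a$ be $\mathcal G$-measurable with $\sup_qe^{\zeta|t_q|}|a_q|<\infty$. By (12) and Lemma B.3, the product
$$\mathcal W(a)=\prod_q\frac{p_{w_q}(J_q+a_q)}{p_{w_q}(J_q)}$$
converges. For every measurable $\varphi\ge0$, which may also depend on $\mathcal G$,
$$\mathsf E\{\varphi(J)\,|\,\mathcal G\}\ge\mathsf E\{\varphi(J+a)\,\mathcal W(a)\,|\,\mathcal G\}.\tag{13}$$
If $\varphi$ depends on finitely many coordinates, change variables in the first $N$ coordinates and let $N\to\infty$ using Fatou's lemma. The monotone class theorem then gives the general case.

By (12), Lemma B.3 and dominated convergence of the series $\log\mathcal W$, we have almost surely, as $y\to\infty$,
$$\log\mathcal W(ya)=o(y^2),\qquad\text{and under (5),}\quad\log\mathcal W(ya+a')=-y\sum_qH(a_q)+o(y).\tag{14}$$
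Here $a'$ may depend on $y$, provided that $\sup_qe^{\zeta|t_q|}|a'_q|=o(y)$.

The lower bounds all conclude in the same way. Let $r(u)$ be one of $u^2$, $u$, $\sqrt u$ or $\log u$. Suppose that there are random variables $Z_u\ge0$, indexed by the large integers, and a constant $\theta$ such that almost surely
$$P_\infty(u,\infty)\ge\mathsf E(Z_u\,|\,Y),\qquad\liminf_u\frac{\log Z_u}{r(u)}\ge-\theta.\tag{15}$$
For $\theta'>\theta$, the conditional Fatou lemma gives $e^{\theta'r(u)}P_\infty(u,\infty)\to\infty$. Hence $\liminf_u\log P_\infty(u,\infty)/r(u)\ge-\theta$ almost surely. By monotonicity, this also holds along real $u$.

### B.3 Proofs of the theorems

**Proof of Theorem 3.** By Lemma B.2, choose a $\mathcal G$-measurable $a$ with $Aa=\mathbf e_0$. Replacing $J$ by $J+ya$ leaves $Y$ unchanged and adds $y$ to $X$. Apply (13) to the product of $\mathbf 1\{X>u\}$ and an arbitrary nonnegative function of $Y$. This gives
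$$P_\infty(u,\infty)\ge\mathsf E\big[\mathbf 1\{X+y>u\}\,\mathcal W(ya)\,\big|\,Y\big].\tag{16}$$
Take $y=2u$. By (14), condition (15) holds with $r(u)=u^2$ and $\theta=0$. No Gaussian distribution has such a tail, so (2) completes the proof. ∎

**Proof of Theorem 4.** *Part (a).* By Lemmas B.1 and B.2, we can choose $h$ and $a$ with $Aa=\mathbf e_0$ and $\sum_qH(a_q)\le\tau+\epsilon$. Take $y=(1+\epsilon)u$ in (16). By (14), condition (15) holds with $r(u)=u$ and $\theta=(1+\epsilon)(\tau+\epsilon)$. Letting $\epsilon\to0$ gives the lower bound.

For the upper bound, let $k=\sum_j\lambda_jg_j$ be a finite sum with values in $K$ and $\lambda_0>0$. If no such sum exists, then $\tau=0$ and there is nothing to prove. The cumulant function of the noise is
$$\Psi(\theta)=\gamma\cdot\theta+\sum_B\int\big(e^{v(\mu_B\cdot\theta_B+|\theta_B|^2/2)}-1\big)\Lambda_B(dv).$$
By (5), $|\Psi(\theta)|\le C|\theta|$ on $(1-\epsilon)K$. Since $k$ is integrable,
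$$\mathsf E\,e^{(1-\epsilon)M(k)}=\exp\int\Psi\{(1-\epsilon)k(t)\}\,dt<\infty.$$
The variable $M(k)-\lambda_0X$ is a function of $Y$, so $\mathsf E(e^{(1-\epsilon)\lambda_0X}|Y)<\infty$ almost surely. Apply Markov's inequality, and let $\lambda_0\to\tau$ and $\epsilon\to0$ along sequences.

*Upper bounds in (b) and (c).* Let $\nu$ be the Lévy measure of the noise, which has density proportional to $e^{\mu y}F_0(|y|)$. Its moments of order at least two are finite. By Lemma B.3, $\int_0^\infty y^2e^{by}\nu(dy)<\infty$ for $0<b<\beta-\mu$. The Lévy measure $\nu_X$ of $X$ is the image of $dt\,\nu(dy)$ under $(t,y)\mapsto G(t)y$.

For a locally bounded, measurable, submultiplicative function $\varphi$, we have $\mathsf E\varphi(X)<\infty$ if and only if $\int_{|x|>1}\varphi\,d\nu_X<\infty$ (Sato, 1999, Theorem 25.3).

If $\alpha<d$, then $G\in L^k$ for $2\le k<d/(d-\alpha)$, so $\mathsf E|X|^k<\infty$ for these $k$. If $\alpha=d$, the inequality $\theta\sqrt{Gy}\le by+\theta^2G/(4b)$ gives
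$$\int_{x>1}e^{\theta\sqrt x}\,\nu_X(dx)\le\int G^2e^{\theta^2G/(4b)}\,dt\int_0^\infty y^2e^{by}\,\nu(dy).$$
By (1), this is finite when $\theta^2C_G<4bd$. So $\mathsf Ee^{\theta\sqrt{X_+}}<\infty$ for $0<\theta<2\sqrt{d(\beta-\mu)/C_G}$. In both cases the corresponding conditional moments are almost surely finite, and Markov's inequality gives the upper bounds.

*Lower bounds in (b) and (c).* We now also move one jump towards the singularity of $G$. Let $t_*$ and $J_*$ be the location and jump of the point with the largest $v$ in the central cube. This cube is not retained, so both are $\mathcal G$-measurable. Given all other points, they are independent, $t_*$ is uniform on the cube, and $J_*$ has density $p_{w_*}$, where $w_*$ is the second largest $v$ there.

For $0<\sigma<1$ and $y>0$, let $(X',Y')$ be obtained from $(X,Y)$ by replacing $(t_*,J_*)$ with $(\sigma t_*,J_*+y)$. A change of variables gives, for $\varphi\ge0$,
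$$\mathsf E\varphi(X,Y)\ge\mathsf E\Big\{\sigma^d\,\frac{p_{w_*}(J_*+y)}{p_{w_*}(J_*)}\,\varphi(X',Y')\Big\}.\tag{17}$$

We use the retained cells to restore the data. For $t$ in the central cube, define $b(t)\in\mathcal S$ by $b(t)_0=0$ and $b(t)_j=G(t-s_j)$ for $j\ge1$. By separation and the decay of $G$, we have $\|b(t)-b(0)\|\to0$ as $t\to0$. As $y\to\infty$ and $\sigma\to0$, the required correction is
$$J_*b(t_*)-(J_*+y)\,b(\sigma t_*)=-y\,b(0)+b',\qquad\|b'\|=o(y).$$
Lemma B.1 gives $\Phi(-b(0))=0$. For sufficiently small $h$, Lemma B.2 then provides $a$ with $Aa=-b(0)$ and $\sum_qH(a_q)\le\epsilon$. It also provides $a'$ with $Aa'=b'$ and $\sup_qe^{\zeta|t_q|}|a'_q|=o(y)$.

Applying (13) to the right-hand side of (17), we obtain $P_\infty(u,\infty)\ge\mathsf E(Z_u|Y)$, where
$$Z_u=\mathbf 1\{X'>u\}\,\sigma^d\,\frac{p_{w_*}(J_*+y)}{p_{w_*}(J_*)}\,\mathcal W(ya+a').$$
Almost surely $X'\sim y\,G(\sigma t_*)$. When $X'>u$, Lemma B.3 and (14) give
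$$\log Z_u\ge d\log\sigma-\{\beta-\mu+\epsilon+o(1)\}\,y.$$

If $\alpha=d$, take $y=A_1\sqrt u$ and $\sigma=e^{-A_2\sqrt u}$, with positive constants satisfying $C_GA_1A_2>1$. By (1), $X'>u$ eventually. So (15) holds with $r(u)=\sqrt u$ and $\theta=(\beta-\mu+\epsilon)A_1+dA_2$. The infimum over $A_1$, $A_2$ and $\epsilon$ is $2\sqrt{d(\beta-\mu)/C_G}$.

If $\alpha<d$, take $y=\sqrt{\log u}$ and $\sigma=u^{-1/(d-\alpha)}$. Again $X'>u$ eventually, and (15) holds with $r(u)=\log u$ and $\theta=d/(d-\alpha)$. ∎

## References

Aronszajn, N. and K. T. Smith (1961). Theory of Bessel potentials. I. *Ann. Inst. Fourier* 11, 385–475.

Bevilacqua, M. and H. Araya (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

Bismut, J.-M. (1983). Calcul des variations stochastique et processus de sauts. *Z. Wahrsch. Verw. Gebiete* 63, 147–235.

Bolin, D. (2014). Spatial Matérn fields driven by non-Gaussian noise. *Scand. J. Statist.* 41, 557–579.

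Bolin, D. and J. Wallin (2020). Multivariate type G Matérn stochastic partial differential equation random fields. *J. Roy. Statist. Soc. B* 82, 215–239. arXiv:1606.08298.

Davydov, Yu. A., M. A. Lifshits and N. V. Smorodina (1998). *Local Properties of Distributions of Stochastic Functionals.* American Mathematical Society.

Diaconis, P. and D. Freedman (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 397–423.

Hangelbroek, T., F. J. Narcowich and J. D. Ward (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42, 1732–1760.

Komaki, F. (1996). On asymptotic properties of predictive distributions. *Biometrika* 83, 299–313.

Lindgren, F., H. Rue and J. Lindström (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. Roy. Statist. Soc. B* 73, 423–498.

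Røislien, J. and H. Omre (2006). T-distributed random fields: a parametric model for heavy-tailed well-log data. *Math. Geol.* 38, 821–849.

Rosiński, J. (2018). Representations and isomorphism identities for infinitely divisible processes. *Ann. Probab.* 46, 3229–3274.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.

Shah, A., A. G. Wilson and Z. Ghahramani (2014). Student-t processes as alternatives to Gaussian processes. arXiv:1402.4306.

Zhang, Z., D. Bolin, S. Engelke and R. Huser (2023). Extremal dependence of moving average processes driven by exponential-tailed Lévy noise. arXiv:2307.15796.
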